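# The Limits of Accuracy in Large Deviation Theorems for Sparse Multinomial Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n$ observations fall into $N$ cells, with $n/N\to\lambda\in(0,\infty)$. We ask how far the remainder can be reduced in Cramér type theorems for the power divergence statistic of index $d>-1$. For equiprobable cells, the least relative error with which a continuous function can approximate the tail depends on the arithmetic of $d$. It is $\exp\{-(1+o(1))\ln^2N/(4\zeta(q)\ln\ln N)\}$ if $d$ is rational with denominator $q\ge2$, and $\exp\{-(1/4+o(1))(\ln N/\ln\ln N)^2\}$ for the log-likelihood ratio. For positive integer $d$ it is of order $x/\sqrt N$ at $x$ standard deviations. For every other real $d>-1$, and all cell probabilities of exact order $1/N$, explicit expansions reduce the remainder to any power of $1/N$. The results hold for $1\le x=o(\sqrt N)$ if $d\le0$, and for $1\le x=o((N\ln^{2+2d}N)^{1/(2+4d)})$ if $d>0$.

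**Key words and phrases.** Asymptotic expansions, Diophantine approximation, Freeman-Tukey statistic, large deviations, log-likelihood ratio statistic, multinomial distribution, power divergence statistics.

**MSC (2020):** 60F10, 62E20, 11J25

## 1. Introduction

Let $\eta_1,\dots,\eta_N$ be the cell frequencies obtained when $n$ particles are allocated independently to $N$ cells with probabilities $p_1,\dots,p_N$. We work in the sparse model

$$n/N\to\lambda\in(0,\infty),\qquad c\le Np_m\le C,\tag{1.1}$$

and study statistics $R_N=\sum_{m=1}^Nh_m(\eta_m)$. The main examples are the power divergence statistics (PDS) of Cressie and Read (1984),

$$CR_N(d)=\frac2{d(d+1)}\sum_{m=1}^N\eta_m\left[(\eta_m/np_m)^d-1\right],\qquad d>-1.$$

The indices $d=1$, $d=0$ (as a limit) and $d=-1/2$ give the chi-square statistic $\chi^2_N$, the log-likelihood ratio $\Lambda_N$ and the Freeman-Tukey statistic $T_N^2$.

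For independent Poisson r.v.s $\xi_m$ with means $np_m$ put

$$A_N=\sum_mEh_m(\xi_m),\qquad \sigma_N^2=\min_\tau\sum_m Var\,(h_m(\xi_m)-\tau\xi_m),\qquad P_N(x)=P\{R_N>A_N+x\sigma_N\}.$$

When the $h_m(\xi_m)$ have bounded exponential moments and $\sigma_N^2\ge cN$, Ivchenko and Mirakhmedov (1995) proved that

$$P_N(x)=(1-\Phi(x))e^{M_n(x)}\left(1+O\left(\frac{1+x}{\sqrt N}\right)\right),\qquad0\le x=o(\sqrt N),\tag{1.2}$$

where $M_n$ is a Cramér series. Mirakhmedov (2020, 2022) applied this to PDS with $d\le0$. For $d>0$, Theorem 3.1 of Mirakhmedov (2022) gives the normal approximation with remainder $o(1)$ for $x=o(\min(N^{1/6},N^{1/(2+4d)}))$.

That paper notes that the zone in (1.2) is maximal. Here we ask how far the remainder can be reduced by a better main term. We admit every continuous main term, however it depends on $n$ and $N$, and define

$$\Delta_N(x)=\inf_G\ \sup_{x\le z\le x+1}\left|\frac{P_N(z)}{G(z)}-1\right|,\tag{1.3}$$

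where $G$ runs over positive continuous functions. For equiprobable cells we determine $\ln\Delta_N(x)$ asymptotically for all rational $d$ and all but countably many irrational $d$. Only frequencies up to about $\ln N/\ln\ln N$ are likely to occur, and the answer is governed by the rational linear relations among the corresponding values of the kernel. We also show that, in every model (1.1), explicit expansions of all orders hold unless $d$ is a positive integer.

That atoms obstruct smooth expansions is classical (Esseen, 1945). For sums of independent discrete r.v.s, expansions under Diophantine hypotheses or for generic atoms were obtained by Angst and Poly (2017), Bobkov (2018) and Dolgopyat and Fernando (2023), and for large deviations by Fernando and Hebbar (2018). For urn models, Mirakhmedov et al. (2014) and Mirakhmedov (2026) give Edgeworth expansions with absolute error. Their general bounds contain an integral of the characteristic function, to be estimated separately for each statistic. For PDS we need such an estimate up to arbitrary powers of $N$, with no Diophantine hypothesis on $d$. Proposition 5.2 supplies it.

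Section 2 contains the general theorems. They are applied to PDS in Section 3 and to particular statistics in Section 4. Section 5 contains the proofs, and the Appendix states three known results used there.

We write $\pi_k(a)=a^ke^{-a}/k!$, $\Phi$ for the standard normal distribution function, $\zeta$ for the Riemann zeta function, $\|z\|$ for the distance from $z$ to the nearest integer, and

$$K=\ln N/\ln\ln N.$$

Positive constants $c,C$ may change from line to line and do not depend on $n$, $m$ or $x$. The relation $a\asymp b$ means $ca\le b\le Ca$. Asymptotic inequalities are asserted for large $N$.

## 2. General Results

We assume (1.1) throughout, and take kernels of the form

$$h_m(k)=a_mh(k)+b_mk,\qquad c\le a_m\le C,\quad|b_m|\le C.\tag{2.1}$$

Here $h$ does not depend on $n$, $h(0)=h(1)=0$, $h(k_0)\ne0$ for some $k_0$, and for some $\nu\ge0$

$$|h(k)|\le Ck(k^\nu+\ln k),\qquad k\ge2.\tag{2.2}$$

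Set

$$Z_N=\sqrt N\ \text{ if }\nu=0,\qquad Z_N=(N\ln^{2+2\nu}N)^{1/(2+4\nu)}\ \text{ if }\nu>0.$$

"In the zone" means uniformly in $1\le x\le X_N$, for any sequence $X_N=o(Z_N)$.

In the *symmetric case* $p_m=1/N$, and $a_m=a$, $b_m=b$ do not depend on $m$. Up to an additive constant, this case covers every sum $\sum f(\eta_m)$ over equiprobable cells in which $f$ is fixed, not affine, and of at most polynomial growth.

**Theorem 2.1.** In the symmetric case, let all values of $h$ be integer multiples of one real number. Then $\Delta_N(x)\asymp x/\sqrt N$ in the zone.

Suppose next that for an infinite set $\mathcal I\subseteq\{2,3,\dots\}$ and real numbers $\theta_i$

$$h(k)=\sum_{i\in\mathcal I,\ i\le k}c_{ik}\theta_i,\qquad c_{ik}\in\mathbb Z,\quad|c_{ik}|\le C^k.\tag{2.3}$$

Put

$$I_N=|\mathcal I\cap[2,3K]|,\qquad L_N=\frac{\ln N}2\sum_{i\in\mathcal I,\ i\le K}\left(1-\frac iK\right).$$

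**Theorem 2.2.** In the symmetric case, let (2.3) hold. Then in the zone:

(i) $\ln(1/\Delta_N(x))\le L_N+o(I_N\ln N)$.

(ii) If the $\theta_i$ are linearly independent over $\mathbb Q$ and all $c_{ii}\ne0$, then $\ln(1/\Delta_N(x))=L_N+o(I_N\ln N)$.

Every $h$ satisfies (2.3) with $\mathcal I=\{2,3,\dots\}$ and $\theta_i=h(i)$. This gives a universal lower bound.

**Corollary 2.1.** In the symmetric case, in the zone,

$$\Delta_N(x)\ge\exp\left\{-\left(\frac14+o(1)\right)\frac{\ln^2N}{\ln\ln N}\right\}.\tag{2.4}$$

We turn to explicit main terms. They come from the double saddle point method; see Skovgaard (1987). Let $k_N=\lfloor(N\ln N)^{1/(1+2\nu)}\rfloor$ and

$$\Psi(t,s)=\sum_{m=1}^N\ln\sum_{k=0}^{k_N}\pi_k(np_m)e^{th_m(k)+sk}.$$

Put $y=A_N+x\sigma_N$, and let $(t,s)$ solve $\nabla\Psi(t,s)=(y,n)$. Lemma 5.1 shows that the solution exists and that $t>0$. Set

$$B=\frac{e^{\Psi(t,s)-ty-sn}}{\pi_n(n)},\qquad\varphi(u,v)=e^{\Psi(t+iu,s+iv)-\Psi(t,s)-iuy-ivn},$$

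where $e^\Psi$ is understood as a product of finite sums. With $\psi_l=(iu\partial_t+iv\partial_s)^l\Psi(t,s)/l!$, define polynomials $\Pi_j(u,v)$ and functions $\varphi_r(u,v)$ by the formal identity

$$\exp\Big\{\sum_{l\ge3}\varepsilon^{l-2}\psi_l\Big\}=\sum_{j\ge0}\varepsilon^j\Pi_j,\qquad\varphi_r=e^{\psi_2}(\Pi_0+\dots+\Pi_{r-1}).$$

Fix $u_0>0$ such that $u_0a_m|h(k_0)|\le1$ and $u_0|b_m|\le1$ for all $m$ and $n$. Put

$$Q(x)=\frac B{4\pi^2}\int_{-u_0}^{u_0}\int_{-\pi}^{\pi}\frac{\varphi(u,v)}{t+iu}\,dv\,du,\qquad Q_r(x)=\frac B{4\pi^2}\iint_{\mathbb R^2}\frac{\varphi_r(u,v)}{t+iu}\,dv\,du.$$

Both are real and continuous in $x$. Each $Q_r$ is a finite sum of Gaussian integrals. For example, with $\rho^2=\Psi_{tt}-\Psi_{ts}^2/\Psi_{ss}$,

$$Q_1(x)=B(2\pi\Psi_{ss})^{-1/2}e^{t^2\rho^2/2}(1-\Phi(t\rho)).\tag{2.5}$$

**Theorem 2.3.** (i) In the zone, $P_N(x)=Q_1(x)(1+O(x/\sqrt N))$.

(ii) Suppose that for every $A\ge1$ and all large $N$

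$$\max_{k\le K/4}\|zh(k)\|>N^{-1/4}\quad\text{whenever}\quad1/A\le z\le N^A.\tag{2.6}$$

Then for every fixed integer $r\ge1$, in the zone,

$$P_N(x)=Q_r(x)\left(1+O(N^{-r/2})\right).\tag{2.7}$$

For typical bounded kernels the saddle point integral itself attains the bound (2.4).

**Theorem 2.4.** Let $p_m=1/N$, $h_m=h$, $\nu=0$ and $u_0=1$. For almost every sequence $(h(2),h(3),\dots)\in[0,1]^\infty$ with respect to product Lebesgue measure, and every $\varepsilon>0$, in the zone,

$$P_N(x)=Q(x)\left(1+O\left(\exp\left\{-\left(\frac14-\varepsilon\right)\frac{\ln^2N}{\ln\ln N}\right\}\right)\right).$$

## 3. Application to the Power Divergence Statistics

For $d\ne0$ put $c_d=2/(d(d+1))$. Then $CR_N(d)$ has the form (2.1) with

$$h(k)=c_d(k^{1+d}-k),\qquad a_m=(np_m)^{-d},\qquad b_m=c_d(a_m-1).$$

For $d=0$ take $h(k)=2k\ln k$, $a_m=1$ and $b_m=-2\ln np_m$. In all cases $\nu=\max(0,d)$.

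**Theorem 3.1.** Let $R_N=CR_N(d)$, $d>-1$, and let $p_m=1/N$, $n/N\to\lambda\in(0,\infty)$. In the zone:

(i) If $d$ is a positive integer, then $\Delta_N(x)\asymp x/\sqrt N$.

(ii) If $d=0$, then

$$\ln\frac1{\Delta_N(x)}\sim\frac14\left(\frac{\ln N}{\ln\ln N}\right)^2.$$

(iii) If $d$ is rational with denominator $q\ge2$ in lowest terms, then

$$\ln\frac1{\Delta_N(x)}\sim\frac1{4\zeta(q)}\,\frac{\ln^2N}{\ln\ln N}.$$

(iv) For all $d$ outside a countable set,

$$\ln\frac1{\Delta_N(x)}\sim\frac14\,\frac{\ln^2N}{\ln\ln N}.$$

**Theorem 3.2.** Let (1.1) hold, and let $d>-1$ be any real number other than a positive integer. Then $CR_N(d)$ satisfies (2.7) in the zone for every fixed $r$.

By Theorem 3.1(i), none of the excluded indices can be admitted in Theorem 3.2. For $d>0$ the zone is wider than that of Mirakhmedov (2022, Theorem 3.1(ii)).

**Remark 3.1.** The exceptional set in (iv) contains irrational numbers. Let $1+d=\log_23$. If $k=2^ji$ with $i$ odd, then $h(k)=3^jh(i)+(3^ji-k)c_d$. Thus (2.3) holds with $\mathcal I=\{2,3,5,7,9,\dots\}$ and $\theta_2=c_d$. By Theorem 2.2(i), $\ln(1/\Delta_N(x))\le(1/8+o(1))K\ln N$.

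**Remark 3.2.** The approximations attaining the rates in (ii)–(iv) are obtained by interpolation. For these statistics we prove that the error of $Q$ is smaller than every power of $1/N$. We do not know whether $Q$ attains the rates in (ii)–(iv).

## 4. Application to Special Statistics

The statements on $\Delta_N$ in this section refer to $p_m=1/N$ and $n/N\to\lambda\in(0,\infty)$.

**4.1. Chi-square statistic.** For $\chi_N^2$ we have $\Delta_N(x)\asymp x/\sqrt N$ when $1\le x=o(N^{1/6}\ln^{2/3}N)$, and $Q_1$ attains this order. The index $d=2/3$, recommended by Cressie and Read, behaves differently. For $1\le x=o(N^{3/14}\ln^{5/7}N)$ it admits expansions of all orders, and $\ln(1/\Delta_N(x))\sim K\ln N/(4\zeta(3))$.

**4.2. Likelihood ratio and Freeman-Tukey statistics.** Theorems 3.1 and 3.2 give the following.

**Corollary 4.1.** Let $1\le x=o(\sqrt N)$. Both $\Lambda_N$ and $T_N^2$ satisfy (2.7) for every $r$ in every model (1.1). For equiprobable cells,

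$$\Delta_N(x)=\exp\left\{-\left(\frac14+o(1)\right)\left(\frac{\ln N}{\ln\ln N}\right)^2\right\}\quad\text{for }\Lambda_N,$$

$$\Delta_N(x)=\exp\left\{-\left(\frac3{2\pi^2}+o(1)\right)\frac{\ln^2N}{\ln\ln N}\right\}\quad\text{for }T_N^2.$$

These rates limit any refinement, with a continuous main term, of Theorems 4.5(i) and 4.6(i) of Mirakhmedov (2022).

**4.3. Count statistics.** Theorem 2.1 applies to the number of cells with exactly $r$ particles, to the number with at least $r\ge1$ particles ($r$ fixed), and to the number of collisions. For these statistics the remainder in (1.2) has the best possible order throughout $1\le x=o(\sqrt N)$. In particular, the symbol $o$ printed in formula (2.7) of Mirakhmedov (2022) must be read as $O$.

## 5. Proofs

Let $\tilde\xi_1,\dots,\tilde\xi_N$ be independent, with probabilities $\tilde\pi_m(k)$ proportional to $\pi_k(np_m)e^{th_m(k)+sk}$ for $0\le k\le k_N$. Put $T=\sum h_m(\tilde\xi_m)$ and $S=\sum\tilde\xi_m$. Then $\varphi$ is the characteristic function of $(T-y,S-n)$. All estimates involving $x$ are uniform in the zone.

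**Lemma 5.1.** The saddle point exists, is unique, and satisfies $t\asymp x/\sqrt N$. The eigenvalues of $\Psi''(t,s)$, and also $\sigma_N^2$, are of exact order $N$, and $B\ge e^{-Cx^2}$. For every $\varepsilon\in(0,1)$,

$$c_\varepsilon(k!)^{-1-\varepsilon}\le\tilde\pi_m(k)\le C_\varepsilon(k!)^{-1+\varepsilon},\qquad0\le k\le k_N.\tag{5.1}$$

In particular, uniformly in $m$ and $k\le3K$,

$$\tilde\pi_m(k)=N^{-k/K+o(1)}.\tag{5.2}$$

**Proof.** Choose $\delta_N=o(Z_N/\sqrt N)$ with $X_N/\sqrt N=o(\delta_N)$. Consider first any $(t,s)$ in the disc of radius $\delta_N$ about the origin. If $\nu>0$, then $k_N^\nu/\ln k_N\asymp\sqrt N/Z_N$. So for every $\nu\ge0$ condition (2.2) gives

$$|h_m(k)|+k\le C(\sqrt N/Z_N)\,k\ln k,\qquad2\le k\le k_N.$$

Thus $|th_m(k)+sk|\le o(1)(1+\ln k!)$ for $k\le k_N$, which proves (5.1) on the disc. Relation (5.2) follows because $\ln k!=(k/K+o(1))\ln N$ for $k\le3K$.

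By (5.1), the vectors $(h_m(\tilde\xi_m),\tilde\xi_m)$ have bounded moments of each order. Their values at $k=0,1,k_0$ have probabilities at least $c$ and span a bounded triangle of area at least $c$. Hence their covariance matrices have eigenvalues in $[c,C]$, and those of $\Psi''$ lie in $[cN,CN]$ on the disc. The same argument for $\xi_m$ gives $\sigma_N^2\asymp N$.

Since $k_N\ge N^c$, we have $\Psi(0,0)=o(1)$ and $\nabla\Psi(0,0)=(A_N,n)+o(1)$. The strictly convex function $\Psi(t,s)-ty-sn$ therefore has gradient $O(x\sqrt N)$ at the origin. By the Hessian bound it attains its minimum inside the disc, at distance $O(x/\sqrt N)$ from the origin. By convexity the minimum is at least $-Cx^2$.

Finally, $\bar\Psi''\,(t,s)^{\mathsf T}=(x\sigma_N,0)^{\mathsf T}+o(1)$, where $\bar\Psi''$ is the average of $\Psi''$ along the segment from the origin. Inverting this matrix gives $t\asymp x/\sqrt N$. ∎

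**Lemma 5.2.** For every $\varepsilon>0$ and all real $u,v$,

$$|\varphi(u,v)|\le\omega_\varepsilon(u):=\exp\Big\{-\sum_{m=1}^N\sum_{2\le k\le K}N^{-k/K-\varepsilon}\Big\|\frac{ua_mh(k)}{2\pi}\Big\|^2\Big\}.\tag{5.3}$$

For $|u|\le u_0$, $|v|\le\pi$ and fixed $r$,

$$|\varphi|\le e^{-cN(u^2+v^2)},\qquad|\varphi-\varphi_r|\le CN^{-r/2}e^{-cN(u^2+v^2)}.\tag{5.4}$$

Moreover,

$$Q(x)=Q_r(x)(1+O(N^{-r/2})),\qquad Q(x)\asymp B/(Nt).\tag{5.5}$$

**Proof.** We use the usual symmetrization bound. Put $\vartheta_k=(uh_m(k)+vk)/2\pi$, so that $\vartheta_0=0$. Since $1-\cos2\pi\vartheta\ge8\|\vartheta\|^2$,

$$1-\Big|\sum_k\tilde\pi_m(k)e^{2\pi i\vartheta_k}\Big|^2\ge8\tilde\pi_m(0)\sum_k\tilde\pi_m(k)\|\vartheta_k\|^2.$$

Also $\|ua_mh(k)/2\pi\|\le\|\vartheta_k\|+k\|\vartheta_1\|$, and $\sum_kk^2\tilde\pi_m(k)\le C\tilde\pi_m(1)$. Therefore

$$|\varphi(u,v)|\le\exp\Big\{-c\sum_m\Big(\Big\|\frac{ub_m+v}{2\pi}\Big\|^2+\sum_k\tilde\pi_m(k)\Big\|\frac{ua_mh(k)}{2\pi}\Big\|^2\Big)\Big\}.$$

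With (5.2) this gives (5.3). If $|u|\le u_0$ and $|v|\le\pi$, the first norm is at least $c|ub_m+v|$, and the norm with $k=k_0$ is at least $c|u|$. This gives the first bound in (5.4).

In a fixed neighbourhood of the origin, the derivatives of $\ln\varphi$ of each order are $O(N)$. For $u^2+v^2\le N^{-4/5}$, Taylor's formula bounds $|\varphi-\varphi_r|$ by $N^{-r/2}e^{\psi_2}$ times a fixed polynomial in $N(u^2+v^2)$. The polynomial is absorbed by decreasing $c$. For $u^2+v^2>N^{-4/5}$, both $|\varphi|$ (on the rectangle) and $|\varphi_r|$ (on the plane) are at most $CN^{-r/2}e^{-cN(u^2+v^2)}$. This completes (5.4).

Integration now gives $|Q-Q_r|\le CN^{-r/2}B/(Nt)$. Since $t\rho\asymp x\ge1$, formula (2.5) gives $Q_1\asymp B/(Nt)$. These two facts imply (5.5). ∎

Define a finite measure and its Fourier transform by

$$F(D)=P\{T-y\in D,\ S=n\},\qquad f(u)=\int e^{iuw}F(dw)=\frac1{2\pi}\int_{-\pi}^\pi\varphi(u,v)\,dv.$$

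By (5.4), $\int_{-u_0}^{u_0}|f(u)|\,du\le C/N$. The vector $(\eta_m)$ is distributed as $(\xi_m)$ given $\sum\xi_m=n$. Hence for every Borel set $D$

$$0\le P\{R_N-y\in D\}-B\int_De^{-tw}F(dw)\le P\{\max_m\eta_m>k_N\}\le e^{-cZ_N^2}.\tag{5.6}$$

For $\nu=0$ the last probability is zero. For $\nu>0$ we have used $P\{\eta_m\ge k\}\le(np_m)^k/k!$ and $k_N\ln k_N\asymp Z_N^2$.

**Proposition 5.1.** For every $\varepsilon>0$, uniformly in $U\ge u_0$,

$$\left|\frac{P_N(x)}{Q(x)}-1\right|\le Ct\left(\frac1U+N\int_{u_0}^U\frac{\omega_\varepsilon(u)}u\,du\right)+e^{-cZ_N^2}.\tag{5.7}$$

**Proof.** Take $g_\pm$ from Assertion 1. The integral $\int_{(0,\infty)}e^{-tw}F(dw)$ lies between the two numbers

$$\int g_\pm\,dF=\frac1{2\pi}\int_{-U}^U\hat g_\pm(u)f(u)\,du.$$

We have $|\hat g_\pm(u)-(t+iu)^{-1}|\le C/U$. So the range $|u|\le u_0$ contributes $Q/B+O(1/(NU))$. On the remaining range $|\hat g_\pm(u)|\le C/|u|$ and $|f|\le\omega_\varepsilon$. Now apply (5.6) and divide by $Q$, using (5.5), $B\ge e^{-Cx^2}$ and $x=o(Z_N)$. ∎

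**Proof of Theorem 2.3.** Part (i) follows from (5.5) and (5.7) with $U=u_0$. For (ii) take $U=N^r$ and $\varepsilon=1/8$. If $u_0\le u\le U$, then (2.6) applies to $z=ua_m/2\pi$ for every $m$. Hence

$$\omega_{1/8}(u)\le\exp\{-N\cdot N^{-3/8}\cdot N^{-1/2}\}=\exp\{-N^{1/8}\},$$

and (2.7) follows from (5.7) and (5.5). ∎

**Proof of Theorem 2.4.** Regard the $h(k)$, $k\ge2$, as independent uniform r.v.s. For $u\ge1$ the fractional part of $uh(k)/2\pi$ has density at most $1+2\pi$. Therefore

$$E\,\omega_\varepsilon(u)\le\prod_{2\le k\le K}CN^{-(1-k/K-\varepsilon)/2}=\exp\{-(1/4-\varepsilon/2+o(1))K\ln N\}.$$

Take $U=N^K$. By Markov's inequality and the Borel-Cantelli lemma, almost surely the integral in (5.7) is at most $N^2$ times its expectation for all large $N$. The integral depends on neither $n$ nor $x$. Applying this to every rational $\varepsilon>0$ proves the theorem. ∎

The next lemma relates $\Delta_N$ to the atoms of $F$.

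**Lemma 5.3.** (i) If $\mathcal W\subset(0,\sigma_N]$ is finite and $F((0,\sigma_N]\setminus\mathcal W)\le1/N$, then $\Delta_N(x)\ge cx/|\mathcal W|$.

(ii) Let $F_z$ be the measure $F$ constructed with $z$ in place of $x$. Then

$$\Delta_N(x)\le CN\sup_{x\le z\le x+1}F_z(\{0\})+e^{-cZ_N^2}.$$

**Proof.** By Theorem 2.3(i), the step function $P_N$ is positive on $[x,x+1]$. Let $J_N$ be the largest relative jump $1-P_N(z)/P_N(z-)$ over $x<z\le x+1$. Then

$$J_N/2\le\Delta_N(x)\le J_N.\tag{5.8}$$

Indeed, if $G$ has error $\delta$ in (1.3), then $P_N(z-)\le(1+\delta)G(z)$ and $P_N(z)\ge(1-\delta)G(z)$, so $J_N\le2\delta$. Conversely, put $G(x)=P_N(x)$, put $G(z)=P_N(z-)$ at the jump points and at $x+1$, and interpolate linearly. Then $1-J_N\le P_N/G\le1$.

For (ii), apply (5.6) at the point $z$ with $D=\{0\}$, and use $P_N(z)\ge cB/N$ at that point.

For (i), integrate the second bound in (5.4), with $r=1$, over $v$. For fixed $u$ this gives

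$$f(u/\rho)=(2\pi\Psi_{ss})^{-1/2}\big(e^{-u^2/2}+o(1)\big).$$

Since $\rho\asymp\sigma_N$, the continuity theorem yields $F((0,\sigma_N])\ge c/\sqrt N$. So some $w\in\mathcal W$ has $F(\{w\})\ge c/(\sqrt N|\mathcal W|)$. By (5.6),

$$P\{R_N=y+w\}\ge Be^{-tw}F(\{w\}).$$

Now take $g_+$ with $U=u_0$. It satisfies $g_+(0)\ge1$ and $|\hat g_+|\le C/t$. Hence

$$P\{R_N\ge y+w\}\le Be^{-tw}\int g_+(w'-w)F(dw')+e^{-cZ_N^2}\le\frac{CBe^{-tw}}{Nt},$$

where the last step uses $Be^{-tw}\ge e^{-Cx^2}$. Thus $J_N\ge c\sqrt Nt/|\mathcal W|$, and (5.8) completes the proof. ∎

**Proof of Theorem 2.1.** The upper bound is Theorem 2.3(i). The measure $F$ is carried by an arithmetic progression with step at least $c$. So Lemma 5.3(i) applies with $|\mathcal W|\le C\sqrt N$. ∎

**Proof of Theorem 2.2.** Now $\tilde\pi_m=\tilde\pi$ does not depend on $m$. Let $\tilde\mu_k$ be the number of cells with $\tilde\xi_m=k$, and let $T'=\sum_kh(k)\tilde\mu_k$. On $\{S=n\}$ we have $T=aT'+bn$.

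(i) Consider the event that $\tilde\mu_k=0$ for all $k>3K$ and

$$|\tilde\mu_k-N\tilde\pi(k)|\le\big(1+\sqrt{N\tilde\pi(k)}\big)\ln^2N\quad\text{for all }k\le3K.$$

By (5.1), the first requirement fails with probability at most $N^{-2+o(1)}$. By Bernstein's inequality, the second fails with probability at most $CKe^{-c\ln^2N}$. So the event has probability at least $1-1/N$. On it,

$$T'=\sum_{i\in\mathcal I,\ i\le3K}\theta_iY_i,\qquad Y_i=\sum_{i\le k\le3K}c_{ik}\tilde\mu_k.$$

Note that $C^{3K}=N^{o(1)}$. By (5.2), the integer $Y_i$ therefore lies in a non-random interval of length at most $N^{\max(0,1-i/K)/2+o(1)}$, uniformly in $i$. Thus $T'$ takes at most $\exp\{L_N+o(I_N\ln N)\}$ values on this event. Apply Lemma 5.3(i).

(ii) Put $\mathcal I'=\mathcal I\cap[2,K]$. The system (2.3) is triangular, so the numbers $h(i)$, $i\in\mathcal I'$, are linearly independent over $\mathbb Q$. Call a cell free if $\tilde\xi_m\in\{0\}\cup\mathcal I'$. Since $\tilde\pi(0)\ge c$, the number $N'$ of free cells is at least $cN$, except with probability $e^{-cN}$.

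Condition on the set of free cells and on the values in the other cells. The vector $(\tilde\mu_i:i\in\{0\}\cup\mathcal I')$ is then multinomial, with $N'$ trials and probabilities at least $\tilde\pi(i)$. By linear independence, at most one value of this vector gives $T'=w$. The probability of that value is a product of Poisson probabilities divided by $\pi_{N'}(N')$. Using $\pi_j(\alpha)\le\min(1,\alpha^{-1/2})$ and (5.2), we obtain

$$\max_wP\{T'=w\}\le e^{-cN}+C\sqrt N\prod_{i\in\mathcal I'}(cN\tilde\pi(i))^{-1/2}\le\exp\{-L_N+o(I_N\ln N)\}.$$

Fixed powers of $N$ are absorbed here because $I_N\to\infty$. The bound is uniform in the zone. Since $Z_N^2\ge N^c$, Lemma 5.3(ii) completes the proof. ∎

**Proof of Theorem 3.1.** Part (i) follows from Theorem 2.1. For the other parts we apply Theorem 2.2(ii) and the identity

$$L_N=\frac{\ln N}{2K}\int_0^K|\mathcal I\cap[0,w]|\,dw.$$

In each case below $I_N\ln N=O(L_N)$.

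(ii) Let $\mathcal I$ be the set of primes and $\theta_p=2\ln p$. Let $c_{pk}$ be $k$ times the exponent of $p$ in $k$. The $\theta_p$ are independent by unique factorization. The prime number theorem gives $L_N\sim K\ln N/(4\ln K)\sim K^2/4$.

(iii) Write $1+d=j/q$ in lowest terms. Each $k$ is uniquely $il^q$ with $i$ $q$-free, that is, not divisible by the $q$th power of any prime. Then

$$h(k)=l^jh(i)+(l^ji-k)c_d.$$

Let $\mathcal I$ consist of the $q$-free integers $i\ge2$, with $\theta_i=h(i)$, and of $2^q$, with $\theta_{2^q}=c_d$. Then (2.3) holds. The diagonal coefficients are $1$, except for the one at $2^q$, which is $2^j-2^q\ne0$.

As $j$ and $q$ are coprime, the powers $i^j$ of distinct $q$-free integers have distinct $q$-free parts. By Assertion 2 the numbers $i^{j/q}$, including $1$, are linearly independent. Hence so are the $\theta_i$. The $q$-free integers have density $1/\zeta(q)$, so $L_N\sim K\ln N/(4\zeta(q))$.

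(iv) For a finitely supported non-zero integer sequence $(e_k)_{k\ge2}$, the entire function $d\mapsto\sum e_k(k^{1+d}-k)$ is not identically zero. So for $d$ outside a countable set the $h(k)$, $k\ge2$, are linearly independent. Take $\mathcal I=\{2,3,\dots\}$ and $\theta_i=h(i)$. ∎

It remains to verify (2.6) for PDS. A classical argument by finite differences shows that $k^\beta$ can be an integer for all $k$ only if $\beta$ is an integer. In quantitative form it needs of order $\ln N$ values of $k$, while only about $K$ are available. We first extend the hypothesis to a sparse set of larger integers by a pigeonhole argument in the spirit of Thue and Pisot. We then replace differences by a functional built with Siegel's lemma. The positivity used in the last step is the one familiar from Padé approximation of Stieltjes functions.

**Proposition 5.2.** Let $g(w)=w^\beta$ with a non-integer $\beta>0$, or let $g(w)=w\ln w$. For every $A\ge1$ there is $\alpha>0$ such that, for all large $H$ and all real $z\in[1,H^A]$,

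$$\max_{1\le k\le(\ln H)^{1-\alpha}}\|zg(k)\|>1/H.$$

**Proof.** The notation of this proof is local. The symbol $o(1)$ refers to $H\to\infty$ and is uniform in $z$. In the logarithmic case put $\beta=1$. Set

$$\kappa=\frac1{40(A+1)},\qquad\gamma=\frac\kappa{20},\qquad J=\Big\lceil\frac{A+2}\gamma\Big\rceil,\qquad\alpha=\frac1{2J+1},$$

$$\ell=\ln H,\qquad m=\lfloor\ell^{2\alpha}\rfloor,\qquad X=m^{J+1}.$$

Then $m^J\le\ell^{1-\alpha}$ and $X\sim\ell^{1+\alpha}$. Let $\mathcal P_j$ be the set of products of $j$ integers from $[1,m]$, with $\mathcal P_0=\{1\}$. Suppose that the assertion fails, so that $\|zg(k)\|\le1/H$ on $\mathcal P_J$.

*Step 1. For each $k\in\mathcal P_{J+1}$ there is an integer $q_k$ with*

$$1\le q_k\le H^\gamma,\qquad\|q_kzg(k)\|\le H^{-1/2}.\tag{5.9}$$

In the logarithmic case take $q_k=1$ and use $g(k'k'')=k''g(k')+k'g(k'')$.

In the power case let $n_k$ be the integer nearest to $zk^\beta$, let $G=\lfloor H^\gamma\rfloor$, and put

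$$S_j=\Big\{\sum_{k\in\mathcal P_j}e_kn_k:\ e_k\in\mathbb Z,\ \sum|e_k|\le jG\Big\},\qquad0\le j\le J.$$

The elements of $S_J$ are integers of modulus at most $JG(H^A\ell^\beta+1)$. Hence $|S_J|\le H^{A+1}<G^J$. As $|S_0|=1$, there is $j<J$ with $|S_{j+1}|\le G|S_j|$.

Write $k=k'k''$ with $k'\in\mathcal P_{j+1}$ and $k''\in\mathcal P_{J-j}$. The $G+1$ sets $in_{k'}+S_j$, $0\le i\le G$, lie in $S_{j+1}$, so two of them meet. This gives

$$qn_{k'}=\sum_{l\in\mathcal P_j}e_ln_l,\qquad1\le q\le G,\quad\sum|e_l|\le2JG.$$

Replace each $n_l$, including $n_{k'}$, by $zl^\beta$, and multiply by $(k'')^\beta$. We obtain

$$\Big|qzk^\beta-\sum_le_lz(lk'')^\beta\Big|\le(2J+1)G\ell^\beta/H.$$

Every $lk''$ lies in $\mathcal P_J$, so the sum is within $2JG/H$ of an integer. This proves (5.9).

*Step 2. Choice of nodes.* Put

$$M=\Big\lceil\frac{\ln z+\ell/8}{\alpha\ln\ell}\Big\rceil,\qquad D=\lceil\kappa M\rceil.$$

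Then $M\asymp\ell/\ln\ell$, so factors $C^M$ and $\ell^{o(M)}$ are $H^{o(1)}$. Also $X/M=\ell^{\alpha+o(1)}$, whence

$$z(M/X)^M=H^{-1/8+o(1)},\qquad(X/M)^{2D}\le H^{1/20+o(1)}.\tag{5.10}$$

By the divisor bound, an integer up to $X$ has at most $X^{o(1)}$ ordered factorizations into $J+1$ factors. The products of $J+1$ integers from $(m/2,m]$ thus give $X^{1-o(1)}$ distinct points of $\mathcal P_{J+1}\cap[2^{-J-1}X,X]$. Split these points into consecutive blocks of $M$. Some block $k_1<\dots<k_M$ satisfies

$$M\le Y:=k_M-k_1+1\le M\ell^{o(1)}.$$

Put $p_i(w)=\binom{w-k_1}i$. For $i\le M$ the values $p_i(k_j)$ are integers between $0$ and $(eY/M)^M=H^{o(1)}$.

*Step 3. The functional.* Apply Assertion 3 to the equations

$$\sum_{j=1}^Me_jq_{k_j}p_i(k_j)=0,\qquad0\le i<M-D.$$

Their coefficients are at most $H^{\gamma+o(1)}$, and $(M-D)/D\le1/\kappa-1$. So there is a non-zero integer solution with $|e_jq_{k_j}|\le H^{1/20+o(1)}$. The functional

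$$\mathcal L(p)=\sum_je_jq_{k_j}p(k_j)$$

vanishes on polynomials of degree less than $M-D$. Put $W(w)=\prod_j(w-k_j)$, and define a polynomial $V$ by

$$\frac{V(w)}{W(w)}=\sum_j\frac{e_jq_{k_j}}{w-k_j}.$$

Expansion at infinity shows that $\deg V<D$. We have $V(k_j)=e_jq_{k_j}W'(k_j)$ and $2^{-M}(M-1)!\le|W'(k_j)|\le Y^M$. Hence $v=\max_j|V(k_j)|$ satisfies

$$M^MH^{-o(1)}\le v\le M^MH^{1/20+o(1)}.\tag{5.11}$$

Let $\deg p<D$. Then $\mathcal L(pg)$ is the sum of the residues of $Vpg/W$ in the plane cut along $(-\infty,0]$. Since $2D+\beta+2<M$, the contour can be moved onto the cut. This gives

$$\mathcal L(pg)=c_g\int_0^\infty\frac{V(-u)p(-u)}{W(-u)}u^\beta\,du,\tag{5.12}$$

where $|c_g|=|\sin\pi\beta|/\pi>0$ in the power case and $|c_g|=1$ in the logarithmic case.

We shall also use a consequence of Lagrange's formula. If real points $w_1,\dots,w_D$ are at least $\delta$ apart and lie within distance $R$ of $w$, then

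$$|V(w)|\le\frac{(2R/\delta)^{D-1}}{(D-1)!}\max_i|V(w_i)|.\tag{5.13}$$

*Step 4. Upper bound.* Let $i<D$ and $u\ge0$. Both $|p_i(-u)|$ and, by (5.13) with nodes $k_1,\dots,k_D$, the ratio $|V(-u)|/v$ are at most

$$\frac{(2(u+X))^D}{D!}\le H^{o(1)}\Big(\frac{u+X}M\Big)^D.$$

Also $|W(-u)|\ge H^{-o(1)}(u+X)^M$. By (5.10)–(5.12),

$$z|\mathcal L(p_ig)|\le H^{o(1)}zvX^{-M}(X/M)^{2D}\le H^{-1/8+1/10+o(1)}=o(1).$$

On the other hand, (5.9) shows that $z\mathcal L(p_ig)$ is within $H^{-1/2+1/20+o(1)}$ of an integer. That integer must be zero. Thus

$$z|\mathcal L(p_ig)|\le H^{-9/20+o(1)},\qquad0\le i<D.$$

By (5.13), $|V|\le vH^{o(1)}$ on $[k_1,k_M]$. In Newton's formula $V=\sum_{i<D}v_ip_i$, the $v_i$ are forward differences of $V$ at $k_1$. So $|v_i|\le2^DvH^{o(1)}$, and

$$z|\mathcal L(Vg)|\le vH^{-9/20+o(1)}.\tag{5.14}$$

*Step 5. Lower bound.* For $\theta\in[0,1]$ apply (5.13) with nodes $-X-(i+\theta)X/D$, $0\le i<D$, and with $w=k_j$, $R=3X$. It shows that $|V|\ge(6e)^{-D}v$ at one of these nodes. Integrating over $\theta$, we get

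$$\int_X^{2X}V(-u)^2\,du\ge v^2H^{-o(1)}.$$

For $p=V$ the integrand in (5.12) has constant sign. On $[X,2X]$ we have $|W(-u)|\le(3X)^M$. By (5.10) and (5.11),

$$z|\mathcal L(Vg)|\ge zX^{-M}v^2H^{-o(1)}\ge vH^{-1/8-o(1)}.$$

This contradicts (5.14). ∎

**Proof of Theorem 3.2.** By Theorem 2.3(ii) it suffices to check (2.6). Suppose that $1/A\le z\le N^A$ and $\|zh(k)\|\le N^{-1/4}$ for all $k\le K/4$. If $d\ne0$, then $\beta=1+d$ is positive and not an integer, and

$$h(2k)-2h(k)=c_d(2^\beta-2)k^\beta.$$

Put $z'=j|c_d(2^\beta-2)|z$ in this case, and $z'=2jz$ if $d=0$. Here $j$ is a positive integer, depending only on $A$ and $d$, chosen so that $z'\ge1$. Then

$$\|z'g(k)\|\le3jN^{-1/4}\le N^{-1/5},\qquad k\le K/8.$$

Take $H=N^{1/5}$. For large $N$ we have $z'\le H^{5A+1}$, and $K/8\ge(\ln H)^{1-\alpha}$ for any fixed $\alpha>0$. This contradicts Proposition 5.2. ∎

## Appendix

**Assertion 1** (Graham and Vaaler, 1981). For all $t,U>0$ there are continuous integrable functions $g_\pm$ such that

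$$g_-(w)\le e^{-tw}I\{w>0\}\le g_+(w),\qquad\int(g_+-g_-)\,dw\le C/U,$$

and $\hat g_\pm(u)=\int e^{-iuw}g_\pm(w)\,dw$ vanishes for $|u|\ge U$. The constant $C$ is absolute.

**Assertion 2** (Besicovitch, 1940). For an integer $q\ge2$, the positive $q$th roots of distinct $q$-free positive integers are linearly independent over $\mathbb Q$.

**Assertion 3** (Siegel's lemma; Bombieri and Gubler, 2006, Section 2.9). A system of $L$ homogeneous linear equations in $M>L$ unknowns, with integer coefficients of modulus at most $b\ge1$, has a non-zero integer solution whose entries have modulus at most $(Mb)^{L/(M-L)}$.
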